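\documentclass[a4paper, reqno, 11pt]{amsart}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\dive}{\mathop{\mathrm{div}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dist}{\mathsf{d}}

\numberwithin{equation}{section}

\subjclass[2020]{35F21, 35Q84, 35Q89, 41A25, 49N80}
\keywords{Mean Field Games; vanishing viscosity; optimal rate; counterexample; interpolation inequality}

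\begin{document}

\title[Optimal vanishing viscosity rates for cocoercive MFG]{On the optimal vanishing viscosity rates for Mean Field Games with $L^q$-cocoercive coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case exponents in the vanishing viscosity limit of Mean Field Games on the $d$-dimensional torus. The Hamiltonian is uniformly convex with quadratic growth, the initial density is bounded, the couplings are bounded in $W^{2,\infty}$, and their Lasry--Lions form controls the squared $L^q$ norm of their increments. The cases $q=\infty$ and $q=1$ are the two settings of a recent paper by Ciampa and Goffi. We prove that the gradients converge at rate $\e^{1/4}$ in $L^\infty_t(L^r_x)$ for all such games if and only if $r\le 4q/(2q+1)$. For $q=1$ this disproves the $\e^{1/4}$ estimate in $L^\infty_t(L^2_x)$ stated in that paper: the optimal exponent is $1/6$, and it is $1/(d+2)$ for the uniform convergence of the value functions. More generally, we find the optimal exponents of the value function, its gradient and the density across the Lebesgue and Wasserstein scales. For given $q$ and $d$, one game with quadratic Hamiltonian, uniform initial density and terminal coupling realizes all of them. The matching upper bound for the gradients comes from an interpolation inequality for differences of solutions of Hamilton--Jacobi equations.
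\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the best possible rates of convergence, as $\e\to0$, for the Mean Field Games (MFG) system of \cite{LL,HMC},
\begin{equation}\label{mfg}\tag{$\e$-MFG}
\begin{cases}
-\partial_t u_\e+H(x,Du_\e)=\e\Delta u_\e+F[m_\e(t)] &\text{in }Q_T:=(0,T)\times\T^d,\\
\partial_t m_\e-\dive(m_\e D_pH(x,Du_\e))=\e\Delta m_\e &\text{in }Q_T,\\
u_\e(T)=G[m_\e(T)],\qquad m_\e(0)=m_0 &\text{in }\T^d.
\end{cases}
\end{equation}
Here $\T^d=\R^d/\Z^d$, $u_\e$ is the value function of a player, and $m_\e$ is the density of the population. We write $(u,m)$ for the solution with $\e=0$.

Throughout, $m_0\in L^\infty(\T^d)$ is a probability density and $H\in C^2(\T^d\times\R^d)$ satisfies
\begin{equation}\label{H}\tag{H}
\begin{gathered}
|D_xH|+|D^2_{xx}H|\le C_H(1+|p|^2),\qquad |D^2_{px}H|\le C_H(1+|p|),\\
\theta\,\Id\le D^2_{pp}H\le\Theta\,\Id\quad\text{for some }0<\theta\le\Theta.
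\end{gathered}
\end{equation}
The couplings $F,G:(\Pb(\T^d),W_1)\to C(\T^d)$ are regularizing:
\begin{equation}\label{F}\tag{F}
\begin{gathered}
\text{$F$ is H\"older continuous, $G$ is continuous,}\\
\text{and their ranges are bounded in $W^{2,\infty}(\T^d)$.}
\end{gathered}
\end{equation}
They are called monotone if $\int(\Phi[\mu]-\Phi[\nu])\de(\mu-\nu)\ge0$ for $\Phi\in\{F,G\}$ and all $\mu,\nu\in\Pb(\T^d)$. Given $q\in[1,\infty]$, we call them \emph{$L^q$-cocoercive} if there is $K>0$ such that, for the same $\Phi,\mu,\nu$,
\begin{equation}\label{Mq}\tag{M$_q$}
\|\Phi[\mu]-\Phi[\nu]\|_{L^q(\T^d)}^2\le K\int_{\T^d}(\Phi[\mu]-\Phi[\nu])\de(\mu-\nu).
\end{equation}
This condition implies monotonicity, and it becomes stronger as $q$ increases.

\subsection{Convergence rates: state of the art}
For a single Hamilton--Jacobi (HJ) equation the rate $\sqrt\e$ is classical \cite{CL,Evans}. With a uniformly convex Hamiltonian and semiconcave data the optimal rate is $\e|\log\e|$, see \cite{CirantGoffi,CD}. For the system, Tang and Zhang \cite{TZ} obtained the rate $\e^{1/4}$ for $u_\e-u$, in $L^\infty$ or in $L^1$, under hypotheses of the type (M$_\infty$) or (M$_1$) and with a fixed terminal cost. Yu, Du and Tang \cite{YDT} treated non-separable Hamiltonians, under different assumptions, by means of forward-backward stochastic equations.

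Our starting point is the work of Ciampa and Goffi \cite{CG}. Their hypotheses (F1) and (F2) are equivalent to (M$_\infty$) and (M$_1$), respectively. Their main result \cite[Theorem 4.6]{CG} gives the rate $\sqrt\e$ for $u_\e-u$, in $L^\infty(Q_T)$ under (F1) and in $L^\infty_t(L^1_x)$ under (F2). Under either hypothesis it asserts that
\begin{equation}\label{claim}
\|D_pH(\cdot,Du_\e)-D_pH(\cdot,Du)\|_{L^\infty(0,T;L^2(\T^d))}\le C\e^{1/4}.
\end{equation}
Finally, it gives $W_2(m_\e,m)\le C\e^{1/8}$ when, in addition,
\begin{equation}\label{C11}
\sup_{\e}\|u_\e\|_{L^\infty(0,T;W^{2,\infty}(\T^d))}<\infty .
\end{equation}
We are not aware of lower bounds that match any of these rates.

\subsection{The optimality problem}
Uncoupled examples cannot settle the question for $u_\e$, since their error is at most of order $\e|\log\e|$. A larger error has to be produced by the coupling. Our construction does this in two stages. First, the terminal cost creates many thin gaps in the support of $m(T)$. Noise of intensity $\e$ fills the gaps of width $\sqrt\e$, and a test function bounded in $W^{2,\infty}$ detects this as a signal of size almost $\e$. Second, \eqref{Mq} allows the coupling to respond to such a signal by changing the cost elsewhere, by almost $\sqrt\e$ in $L^q$. When $q=1$, the change can be a ridge of width $\e^{1/6}$ and height about $\e^{1/3}$. If the ridge sits at the endpoint of a trajectory leaving a shock, the shock moves by about $\e^{1/3}$, and the $L^2$ error of the gradient is about $\e^{1/6}$.

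To see that nothing worse can happen, semiconcavity is not enough. If $D^2w$ is a finite measure, the Gagliardo--Nirenberg inequality bounds $\|Dw\|_{L^r}^2$ by $\|w\|_{L^q}$ for $r=2q/(q+1)$; see \cite{DM} for a related inequality for differences of convex functions, proved by restriction to lines. For $q=1$ this only gives $\e^{1/8}$ in $L^2$. We show that, for the difference of two solutions of HJ equations with costs bounded in $W^{2,\infty}$, the $L^q$ distance of the costs controls $\|Dw\|^2_{L^r}$ up to
\[
r_q:=\frac{4q}{2q+1}\qquad(r_1=4/3,\ r_\infty=2).
\]
One ingredient is that composition with the optimal flow preserves $BV$. This is known for one-sided Lipschitz drifts \cite{BJM,LS}, which cover $H=|p|^2/2$. We prove it under \eqref{H} by quantifying the short-time injectivity of characteristics, a property used in \cite{BDR} for $H=H(p)$. The $L^1$ stability of semiconcave solutions, which also plays a role, is the subject of \cite{LT}.

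\subsection{Main contributions}
Set
\begin{equation}\label{exponents}
\alpha(q,r):=\frac12\min\Big\{1,\frac{2+d/r}{2+d/q}\Big\},\qquad
\beta(q,r):=\frac14\min\Big\{1,\frac{r_q}{r}\Big\}.
\end{equation}
\begin{itemize}
\item Under \eqref{H}, \eqref{F} and \eqref{Mq} we prove, uniformly in time and for $1\le r<\infty$,
\[
\|u_\e-u\|_{L^r}\le C\e^{\alpha(q,r)},\quad \|Du_\e-Du\|_{L^r}\le C\e^{\beta(q,r)},\quad W_r(m_\e,m)\le C\e^{\frac1{2r}}.
\]
The first bound also holds for $r=\infty$. The last one needs only monotonicity in place of \eqref{Mq}, and does not use \eqref{C11}. See Proposition \ref{density} and Theorem \ref{upper}.

\item For each $q$ and $d$ we construct a game with $H=|p|^2/2$, $F=0$ and $m_0\equiv1$ in which all these bounds are attained, for every small $\e$, up to a factor $|\log\e|^{-4}$. Moreover, none of them can be improved on the whole class by a prescribed factor tending to zero. See Theorem \ref{lower} and Remark \ref{modulus}.

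\item In particular, \eqref{claim} is false under (F2). Its proof in \cite{CG} uses the uniform bound on $u_\e-u$, which requires (F1). Under (F2) the rate $\e^{1/4}$ does hold in $L^\infty_t(L^{4/3}_x)$ and in $L^2(Q_T)$, and the density estimate of \cite{CG} remains true.
\end{itemize}
The table lists the exponents in the two settings of \cite{CG}. The starred entries assume \eqref{C11}. Under that assumption the optimal exponent is $1/2$, see Remark \ref{smoothcase}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{(F1), $q=\infty$} & \multicolumn{2}{c}{(F2), $q=1$}\\
 & stated in \cite{CG} & optimal & stated in \cite{CG} & optimal\\ \hline
$u_\e-u$ in $L^\infty_t(L^1_x)$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
$u_\e-u$ in $L^\infty(Q_T)$ & $1/2$ & $1/2$ & -- & $1/(d+2)$\\
$Du_\e-Du$ in $L^\infty_t(L^2_x)$ & $1/4$ & $1/4$ & $1/4$ & $1/6$\\
$\sup_tW_2(m_\e,m)$ & $1/8^*$ & $1/4$ & $1/8^*$ & $1/4$
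\end{tabular}
\end{center}
Optimality always refers to the class defined by the hypotheses. We make no claim about smaller classes, such as convolutions with a smooth kernel.

\section{Preliminaries}
We write $\|\cdot\|_r$ for the norm of $L^r(\T^d)$, $\dist$ for the distance on $\T^d$, $W_r$ for the Wasserstein distance of order $r$, and $\langle\phi,\mu\rangle=\int\phi\de\mu$. Functions on $\T^d$ are identified with periodic functions on $\R^d$. The viscosity satisfies $\e\le1$, and the positive constants $c,C$ never depend on it.

\begin{defn}
Let $\mathcal D_\Lambda$ be the set of pairs of costs $\cc=(f,g)$ such that $f$ is H\"older continuous on $\overline Q_T$ and
\[
\sup_t\|f(t)\|_{W^{2,\infty}}\le\Lambda,\qquad \|g\|_{W^{1,\infty}}\le\Lambda,\qquad D^2g\le\Lambda\Id .
\]
For $\e\ge0$, let $U_\e[\cc]$ be the viscosity solution of
\[
-\partial_tv+H(x,Dv)=\e\Delta v+f,\qquad v(T)=g.
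\]
For any pair $\cc=(f,g)$ we set $\|\cc\|_r:=\|g\|_r+\int_0^T\|f(t)\|_r\de t$.
\end{defn}

The following facts are standard. The constants depend only on $H,d,\Lambda$ and an upper bound for $T$.

\begin{prop}\label{HJ}
Let $\cc\in\mathcal D_\Lambda$. Then $v=U_\e[\cc]$ is a classical solution if $\e>0$, and it is Lipschitz in $(t,x)$ if $\e=0$. In both cases $|v|+|Dv|\le C$ and $D^2v\le C\Id$. Moreover,
\begin{equation}\label{classical}
-C\sqrt\e\le U_\e[\cc]-U_0[\cc]\le C\e .
\end{equation}
\end{prop}

For the Lipschitz and semiconcavity bounds see \cite{CP} and \cite[Lemma 4.1]{CG}; they come from the maximum principle, which uses $D^2g$ only through its upper bound. The left inequality in \eqref{classical} is the estimate of \cite{CL,Evans}. The right one follows by comparison from $\Delta v\le C$.

Semiconcavity and periodicity imply that $D^2v(t)$ is a measure of total mass at most $C$. Since
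\begin{equation}\label{ibp}
\|Dz\|_2^2\le\|z\|_\infty\,|\Delta z|(\T^d),
\end{equation}
the map $t\mapsto Dv(t)$ is continuous in $L^r$ for $r<\infty$, and
\begin{equation}\label{gradvisc}
\sup_t\|DU_\e[\cc](t)-DU_0[\cc](t)\|_2\le C\e^{1/4}.
\end{equation}

Let $L(x,\xi):=\sup_p\{-\xi\cdot p-H(x,p)\}$. For the next statement see \cite[Chapter 6]{CS}.

\begin{prop}\label{control}
Let $\cc\in\mathcal D_\Lambda$, $v=U_0[\cc]$ and $t<T$. Then
\[
v(t,x)=\min_{\gamma(t)=x}\Big\{\int_t^T\big(L(\gamma,\dot\gamma)+f(s,\gamma)\big)\de s+g(\gamma(T))\Big\}.
\]
Every minimizer solves
\begin{equation}\label{ham}
\dot\gamma=-D_pH(\gamma,p),\qquad \dot p=D_xH(\gamma,p)-Df(s,\gamma),
\end{equation}
with $|p|\le C$. If $v(t,\cdot)$ is differentiable at $x$, then $p(t)=Dv(t,x)$, so that the minimizer is unique.
\end{prop}

We denote this minimizer by $s\mapsto X_{t,s}(x)$ and call $X$ the \emph{optimal flow} of $\cc$. For each $t$ it is defined for a.e.\ $x$.

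\begin{prop}\label{wellposed}
Assume \eqref{H}, \eqref{F} and monotonicity. For each $\e\ge0$, system \eqref{mfg} has a unique solution with $m_\e\in L^\infty(Q_T)\cap C([0,T];\Pb(\T^d))$, and $\|m_\e\|_{L^\infty(Q_T)}\le C$. If $\e>0$, then $m_\e\in L^2(0,T;H^1)$. If $\e=0$, then $m(t)=(X_{0,t})_\#m_0$, where $X$ is the optimal flow of $(F[m(\cdot)],G[m(T)])$.
\end{prop}

We refer to \cite{CP}. For the last assertion, recall that $m$ is a superposition of integral curves of $-D_pH(x,Du)$, by \cite[Theorem 8.2.1]{AGS}. As $m$ is absolutely continuous, $u$ is differentiable at a.e.\ time along a.e.\ such curve, and the chain rule shows that these curves are minimizers.

\section{Estimates for first-order Hamilton--Jacobi equations}
In this section we assume \eqref{H} and study how $U_0[\cc]$ depends on $\cc$. We begin with the optimal flow.

\begin{lem}\label{flow}
Let $X$ be the optimal flow of $\cc\in\mathcal D_\Lambda$, and let $0\le t\le s\le T$. Then $(X_{t,s})_\#\mathrm dx\le C\,\mathrm dx$, and
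\[
|D(\psi\circ X_{t,s})|(\T^d)\le C\,|D\psi|(\T^d)\qquad\text{for all }\psi\in BV(\T^d).
\]
\end{lem}

\begin{proof}
Suppose first that $0<\tau:=s-t\le\tau_0$, where $\tau_0\le1$ is a small constant. Let $v^\eta$ be a mollification of $U_0[\cc](t,\cdot)$. For $x\in\R^d$, solve \eqref{ham} with $(\gamma,p)(t)=(x,Dv^\eta(x))$ and set $X^\eta(x):=\gamma(s)$. If $\tau_0$ is small, $p$ stays in a fixed ball, on which the right-hand side of \eqref{ham} is uniformly Lipschitz in $(\gamma,p)$.

Let $(\xi,\pi)$ be the difference of two such solutions, with value $(\xi_0,\pi_0)$ at time $t$. Semiconcavity gives $\xi_0\cdot\pi_0\le C|\xi_0|^2$, and \eqref{ham} gives
\[
\dot\xi=-A\pi+O(|\xi|),\qquad \dot\pi=O(|\xi|+|\pi|),
\]
where $A$ is a time-dependent symmetric matrix with $\theta\Id\le A\le\Theta\Id$. Put $R:=|\xi_0|+\tau|\pi_0|$. By Gronwall's lemma $|\xi|+|\pi|\le C(|\xi_0|+|\pi_0|)$, hence $|\xi|+|\pi-\pi_0|\le CR$ on $[t,s]$. If $\bar A$ is the average of $A$ over $[t,s]$, it follows that
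\[
\xi(s)=Z+O(\tau R),\qquad Z:=\xi_0-\tau\bar A\pi_0 .
\]
Now
\begin{align*}
\theta^{-1}|Z|^2\ge\bar A^{-1}Z\cdot Z&=\bar A^{-1}\xi_0\cdot\xi_0-2\tau\,\xi_0\cdot\pi_0+\tau^2\bar A\pi_0\cdot\pi_0\\
&\ge(\Theta^{-1}-C\tau)|\xi_0|^2+\theta\tau^2|\pi_0|^2 .
\end{align*}
For small $\tau_0$ we obtain $|\xi(s)|\ge cR$. Thus $|X^\eta(x)-X^\eta(y)|\ge c|x-y|$, with $c$ independent of $\eta$.

The map $X^\eta$ is Lipschitz and commutes with integer translations, so it induces an injective map of $\T^d$. Almost everywhere, all singular values of $DX^\eta$ are at least $c$, and therefore $1+|DX^\eta|\le C|\det DX^\eta|$. For $\psi\in C^1(\T^d)$ the area formula yields
\[
\|\psi\circ X^\eta\|_1\le C\|\psi\|_1,\qquad \|D(\psi\circ X^\eta)\|_1\le C\|D\psi\|_1 .
\]
By Proposition \ref{control}, $X^\eta\to X_{t,s}$ a.e.\ as $\eta\to0$. The first inequality then gives the bound on the image measure. The second passes to the limit by lower semicontinuity. It extends to $\psi\in BV$ by mollifying $\psi$, since composition with $X_{t,s}$ is continuous in $L^1$.

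Restrictions of minimizers are minimizers, and preimages of null sets under the short-time maps are null. Hence a general $X_{t,s}$ agrees a.e.\ with a composition of at most $1+T/\tau_0$ short-time maps, and the lemma follows.
\end{proof}

\begin{cor}\label{stability}
Let $\cc^0,\cc^1\in\mathcal D_\Lambda$, $(\bar f,\bar g):=\cc^1-\cc^0$ and $w:=U_0[\cc^1]-U_0[\cc^0]$. Let $X^\lambda$ be the optimal flow of $\cc^\lambda:=(1-\lambda)\cc^0+\lambda\cc^1$. For every $t$ and a.e.\ $x$,
\begin{equation}\label{repr}
w(t,x)=\int_0^1\Big(\bar g(X^\lambda_{t,T}(x))+\int_t^T\bar f(s,X^\lambda_{t,s}(x))\de s\Big)\de\lambda .
\end{equation}
Consequently, for $1\le r\le\infty$,
\begin{equation}\label{W11}
\|w(t)\|_r\le C\|\cc^1-\cc^0\|_r,\qquad \|Dw(t)\|_1\le C\Big(\|D\bar g\|_1+\int_0^T\|D\bar f(s)\|_1\de s\Big).
\end{equation}
\end{cor}

\begin{proof}
The function $(\lambda,x)\mapsto U_0[\cc^\lambda](t,x)$ is Lipschitz, and it is a minimum of affine functions of $\lambda$. At a point of differentiability the minimizer is $X^\lambda_{t,\cdot}(x)$, and the $\lambda$-derivative is the slope of the corresponding affine function. This slope is the integrand in \eqref{repr}. The flow is jointly measurable, because it is obtained by solving \eqref{ham} with measurable initial data. So \eqref{repr} follows from Fubini's theorem, and \eqref{W11} from Lemma \ref{flow}.
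\end{proof}

To exploit \eqref{repr} further we need a seminorm that behaves well under composition with the flow. Fix $q<\infty$ and set $\kappa:=q+\frac12$, so that
\begin{equation}\label{kappa}
(r_q-1)+\frac1\kappa=1,\qquad \frac q\kappa=\frac{r_q}2 .
\end{equation}
The $\kappa$-variation of $z\in C(\T)$ is
\[
V(z):=\sup\Big(\sum_j|z(y_j')-z(y_j)|^\kappa\Big)^{1/\kappa},
\]
where the supremum runs over finite families of disjoint open arcs $(y_j,y_j')$. Writing $x=(x_1,x')$, we define for $z\in C(\T^d)$
\[
N(z):=\Big(\int_{\T^{d-1}}V(z(\cdot,x'))^\kappa\de x'\Big)^{1/\kappa},
\]
with $N=V$ if $d=1$. This is a translation invariant seminorm with values in $[0,\infty]$. Its relaxation to $L^1(\T^d)$ is
\[
\mathcal N(z):=\inf\big\{\liminf_nN(z_n):\ z_n\in C(\T^d),\ z_n\to z\text{ in }L^1\big\}.
\]
The functional $\mathcal N$ is a lower semicontinuous seminorm. It is therefore a supremum of continuous linear functionals on $L^1$, and so it obeys Minkowski's integral inequality.

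\begin{lem}\label{variation}
\textup{(i)} If $z$ is Lipschitz and $\partial_{11}z$ is a finite measure, then
\[
\int_{\T^d}|\partial_1z|^{r_q}\de x\le\big(|\partial_{11}z|(\T^d)\big)^{r_q-1}\mathcal N(z).
\]
\textup{(ii)} If $\|\phi\|_{W^{2,\infty}}\le2\Lambda$ and $X$ is as in Lemma \ref{flow}, then $\mathcal N(\phi\circ X_{t,s})\le C\|\phi\|_q^{r_q/2}$.
\end{lem}

\begin{proof}
(i) We first check that $N(z)\le\mathcal N(z)$ for continuous $z$. Let $z_n\to z$ in $L^1$, with $z_n$ continuous. Pass to a subsequence that realizes $\liminf N(z_n)$ and converges a.e. Since $z$ is continuous, the endpoints in the definition of $V(z(\cdot,x'))$ may be restricted to any dense set. Hence $V(z(\cdot,x'))\le\liminf V(z_n(\cdot,x'))$ for a.e.\ $x'$, and Fatou's lemma gives the claim.

It remains to prove (i) with $N$ in place of $\mathcal N$. Mollification increases neither $N(z)$ nor $|\partial_{11}z|(\T^d)$, so we may take $z$ smooth. Fix $x'$ and let $(y_j,y_j')$ be the components of $\{\partial_1z(\cdot,x')\ne0\}$. By periodicity these are proper arcs, and $\partial_1z$ vanishes at their endpoints. Thus
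\[
\int_{y_j}^{y_j'}|\partial_1z|^{r_q}\de x_1\le\Big(\int_{y_j}^{y_j'}|\partial_{11}z|\de x_1\Big)^{r_q-1}|z(y_j',x')-z(y_j,x')| .
\]
We sum over $j$ and integrate in $x'$, each time using H\"older's inequality with the exponents in \eqref{kappa}.

(ii) Let $\Gamma(y):=|y|^{1/\kappa}\operatorname{sgn}y$, so that $|\Gamma(y)-\Gamma(y')|^\kappa\le2^\kappa|y-y'|$. For smooth $h$ this gives $N(\Gamma(h))^\kappa\le2^\kappa\|Dh\|_1$. By mollification, $\mathcal N(\Gamma(h))^\kappa\le2^\kappa|Dh|(\T^d)$ for all $h\in BV$. Take $h=\psi\circ X_{t,s}$ with $\psi:=|\phi|^{\kappa-1}\phi$. Then $\Gamma(h)=\phi\circ X_{t,s}$, and Lemma \ref{flow} gives
\[
\mathcal N(\phi\circ X_{t,s})^\kappa\le C\int|\phi|^{q-\frac12}|D\phi|\le C\Big(\int|\phi|^q\Big)^{\frac12}\Big(\int|\phi|^{q-1}|D\phi|^2\Big)^{\frac12}.
\]
Finally,
\[
q\int|\phi|^{q-1}|D\phi|^2=-\int|\phi|^{q-1}\phi\,\Delta\phi\le C\int|\phi|^q .
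\]
So $\mathcal N(\phi\circ X_{t,s})\le C\|\phi\|_q^{q/\kappa}$, which is the assertion by \eqref{kappa}.
\end{proof}

We can now prove the interpolation inequality announced in the introduction.

\begin{thm}\label{interpolation}
Let $q\in[1,\infty]$, and let $\cc^i=(f^i,g^i)\in\mathcal D_\Lambda$ satisfy $\|g^i\|_{W^{2,\infty}}\le\Lambda$ for $i=0,1$. Then
\[
\sup_{t\in[0,T]}\big\|DU_0[\cc^1](t)-DU_0[\cc^0](t)\big\|_{r_q}^2\le C\|\cc^1-\cc^0\|_q ,
\]
where $C$ depends only on $H,d,\Lambda,T$ and $q$.
\end{thm}

\begin{proof}
We use the notation of Corollary \ref{stability}, and recall that $|D^2w(t)|(\T^d)\le C$. For $q=\infty$ the result follows from \eqref{ibp} and \eqref{W11}. For $q<\infty$, formula \eqref{repr}, Lemma \ref{variation}(ii) and Jensen's inequality give
\[
\mathcal N(w(t))\le C\Big(\|\bar g\|_q^{r_q/2}+\int_t^T\|\bar f(s)\|_q^{r_q/2}\de s\Big)\le C\|\cc^1-\cc^0\|_q^{r_q/2}.
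\]
By Lemma \ref{variation}(i), the same bound holds for $\|\partial_1w(t)\|_{r_q}^{r_q}$. The other coordinates are treated in the same way.
\end{proof}

\section{Upper bounds for MFGs in the vanishing viscosity limit}
In this section we assume \eqref{H}, \eqref{F} and monotonicity. We set
\[
\cc_\e=(f_\e,g_\e):=(F[m_\e(\cdot)],G[m_\e(T)]),\qquad \cc=(f,g):=(F[m(\cdot)],G[m(T)]).
\]
These costs lie in a fixed $\mathcal D_\Lambda$, and $u_\e=U_\e[\cc_\e]$, $u=U_0[\cc]$. Let $b_\e:=-D_pH(x,Du_\e)$. For a pair $\tilde\cc=(\tilde f,\tilde g)$ define
\[
J_\e(\tilde\cc):=\iint_{Q_T}\big(L(x,b_\e)+\tilde f\big)m_\e\de x\de t+\langle\tilde g,m_\e(T)\rangle,
\]
and define $J(\tilde\cc)$ in the same way from $(u,m)$. The Lasry--Lions form is
\[
\mathcal M_\e:=\iint_{Q_T}(f_\e-f)(m_\e-m)\de x\de t+\langle g_\e-g,m_\e(T)-m(T)\rangle\ge0 .
\]
The bound on $\mathcal M_\e$ below is due to Ciampa and Goffi \cite[Theorem 4.2]{CG}. We include a proof because we also need the other two assertions.

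\begin{lem}\label{energy}
Let $v$ be a Lipschitz a.e.\ solution of $-\partial_tv+H(x,Dv)=f$ on $(t_1,t_2)\times\T^d$ with $D^2v\le C\Id$. Then
\begin{equation}\label{test}
\langle v(t_1),m_\e(t_1)\rangle\le\langle v(t_2),m_\e(t_2)\rangle+\int_{t_1}^{t_2}\!\!\int_{\T^d}\big(L(x,b_\e)+f\big)m_\e\de x\de t+C\e .
\end{equation}
Moreover, $\mathcal M_\e\le C\e$ and $J_\e(\cc)\le\langle u(0),m_0\rangle+C\e$.
\end{lem}

\begin{proof}
Test the Fokker--Planck equation with $v$. By the definition of $L$ we have $\partial_tv+b_\e\cdot Dv\ge-L(x,b_\e)-f$. For a.e.\ $t$ we also have $|\int Dv\cdot Dm_\e|\le\|m_\e\|_\infty|\Delta v|(\T^d)\le C$. This proves \eqref{test}.

By Proposition \ref{wellposed}, $J(\cc)=\langle u(0),m_0\rangle$. So \eqref{test} with $v=u$ gives $J_\e(\cc)-J(\cc)\ge-C\e$. Testing with $u_\e$ gives $J_\e(\cc_\e)=\langle u_\e(0),m_0\rangle$. The trajectories that carry $m$ are competitors for the costs $\cc_\e$, so by \eqref{classical}
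\[
J(\cc_\e)\ge\langle U_0[\cc_\e](0),m_0\rangle\ge\langle u_\e(0),m_0\rangle-C\e .
\]
Therefore
\[
\mathcal M_\e+\big(J_\e(\cc)-J(\cc)\big)=J_\e(\cc_\e)-J(\cc_\e)\le C\e .
\]
Both terms on the left are at least $-C\e$, hence both are at most $C\e$.
\end{proof}

\begin{prop}\label{density}
Assume \eqref{H}, \eqref{F} and monotonicity. For $1\le r<\infty$,
\[
\sup_{s\in[0,T]}W_r(m_\e(s),m(s))\le C\e^{\frac1{2r}} .
\]
\end{prop}

\begin{proof}
Since $W_r^r\le CW_1$ on the torus, we may take $r=1$. Fix $s\in(0,T]$ and a $1$-Lipschitz function $\varphi$ with zero mean. Let $\varphi_\e$ be its mollification at scale $\sqrt\e$. Then $\|\varphi_\e-\varphi\|_\infty\le C\sqrt\e$, $|D\varphi_\e|\le1$ and $\|\sqrt\e\varphi_\e\|_{W^{2,\infty}}\le C$.

Let $v$ solve the first-order HJ equation on $[0,s]$ with running cost $f$ and terminal cost $u(s)+\sqrt\e\varphi_\e$, and let $Y$ be its optimal flow. The function $u$ solves the same equation with terminal cost $u(s)$ and optimal flow $X$. Both pairs of costs lie in a fixed class $\mathcal D_{\Lambda'}$ for the horizon $s$. Hence \eqref{W11} gives $\|Dv(0)-Du(0)\|_1\le C\sqrt\e$. Both flows solve the same system \eqref{ham} with bounded momenta, so
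\[
\int_{\T^d}\dist(Y_{0,s},X_{0,s})\de x\le C\|Dv(0)-Du(0)\|_1\le C\sqrt\e .
\]
Since $Y$ is a competitor for $u$, we have $v(0,x)\ge u(0,x)+\sqrt\e\,\varphi_\e(Y_{0,s}(x))$ for a.e.\ $x$. Integrating against the bounded density $m_0$, we find
\[
\langle v(0),m_0\rangle\ge\langle u(0),m_0\rangle+\sqrt\e\,\langle\varphi_\e,m(s)\rangle-C\e .
\]
Next we apply \eqref{test} to $v$ on $[0,s]$ and to $u$ on $[s,T]$. With the last bound of Lemma \ref{energy}, this gives
\begin{align*}
\langle v(0),m_0\rangle&\le J_\e(\cc)+\sqrt\e\,\langle\varphi_\e,m_\e(s)\rangle+C\e\\
&\le\langle u(0),m_0\rangle+\sqrt\e\,\langle\varphi_\e,m_\e(s)\rangle+C\e .
\end{align*}
Thus $\langle\varphi,m(s)-m_\e(s)\rangle\le C\sqrt\e$, and we conclude by Kantorovich duality.
\end{proof}

\begin{thm}\label{upper}
Assume \eqref{H}, \eqref{F} and \eqref{Mq} for some $q\in[1,\infty]$. With the exponents \eqref{exponents},
\begin{align}
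\sup_t\|u_\e(t)-u(t)\|_r&\le C\e^{\alpha(q,r)},&&1\le r\le\infty,\label{up1}\\
\sup_t\|Du_\e(t)-Du(t)\|_r&\le C\e^{\beta(q,r)},&&1\le r<\infty,\label{up2}\\
\|Du_\e-Du\|_{L^2(Q_T)}&\le C\e^{1/4}.\label{up3}
\end{align}
\end{thm}

\begin{proof}
By \eqref{Mq} and Lemma \ref{energy},
\[
\|g_\e-g\|_q^2+\int_0^T\|f_\e(t)-f(t)\|_q^2\de t\le K\mathcal M_\e\le C\e .
\]
Hence $\|\cc_\e-\cc\|_r\le C\sqrt\e$ for all $r\le q$.

\medskip
\noindent\textit{\underline{Step 1}: Proof of \eqref{up1}.}
Let $r>q$ and $\|\phi\|_{W^{2,\infty}}\le C$, and put $h:=\|\phi\|_\infty$. The gradient of $\phi$ vanishes where $|\phi|=h$, so $|\phi|\ge h/2$ on a ball of radius $c\sqrt h$. It follows that $h^{1+d/(2q)}\le C\|\phi\|_q$, and
\[
\|\phi\|_r\le\|\phi\|_q^{q/r}h^{1-q/r}\le C\|\phi\|_q^{2\alpha(q,r)} .
\]
By Jensen's inequality in time, $\|\cc_\e-\cc\|_r\le C\e^{\alpha(q,r)}$ for every $r$. Now write
\begin{equation}\label{split}
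u_\e-u=\big(U_\e[\cc_\e]-U_0[\cc_\e]\big)+\big(U_0[\cc_\e]-U_0[\cc]\big),
\end{equation}
and apply \eqref{classical} to the first term and \eqref{W11} to the second.

\medskip
\noindent\textit{\underline{Step 2}: Proof of \eqref{up2}.}
Apply \eqref{gradvisc} and Theorem \ref{interpolation} to the two terms of \eqref{split}. Since $r_q\le2$, we get $\|Du_\e(t)-Du(t)\|_{r_q}\le C\e^{1/4}$. This covers $r\le r_q$. For $r>r_q$, the boundedness of the gradients gives $\|Du_\e(t)-Du(t)\|_r^r\le C\e^{r_q/4}$.

\medskip
\noindent\textit{\underline{Step 3}: Proof of \eqref{up3}.}
Let $v:=U_\e[\cc]$. By \eqref{gradvisc} it suffices to estimate $w:=u_\e-v$, which solves
\[
-\partial_tw-\e\Delta w+B\cdot Dw=f_\e-f,\qquad B:=\int_0^1D_pH(x,Dv+\lambda Dw)\de\lambda .
\]
For a suitable constant $C_0$, the matrices $M_0:=C_0\Id-D^2v$ and $M_1:=C_0\Id-D^2u_\e$ are nonnegative. By \eqref{H},
\[
\dive B\le C-\tfrac\theta2(\tr M_0+\tr M_1)\le C-\tfrac\theta2|\Delta w| .
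\]
Kato's inequality then yields
\[
-\frac{\mathrm d}{\mathrm dt}\|w\|_1+\frac\theta2\int_{\T^d}|w||\Delta w|\de x\le C\|w\|_1+\|f_\e-f\|_1 .
\]
By Gronwall's lemma, $\iint_{Q_T}|Dw|^2\le\iint_{Q_T}|w||\Delta w|\le C\|\cc_\e-\cc\|_1\le C\sqrt\e$.
\end{proof}

\section{Lower bounds for MFGs in the vanishing viscosity limit}
From now on $d\ge1$ and $q\in[1,\infty]$ are fixed, and
\begin{equation}\label{model}
T=1,\qquad H(x,p)=\tfrac12|p|^2,\qquad F=0,\qquad m_0\equiv1 .
\end{equation}
The first-order HJ equation with terminal cost $h$ is solved, at time $1-\tau$, by
\[
S_\tau h(x):=\min_{y\in\R^d}\Big\{h(y)+\frac{|x-y|^2}{2\tau}\Big\}.
\]

\subsection{Construction of the coupling}
Let $(a_k)$ be a summable sequence with $a_k\ge k^{-2}$. Define scales by
\[
\ell_k:=2^{-k},\qquad \delta_k:=a_k^2\ell_k,\qquad \sigma_k:=a_k^2\ell_k^2,\qquad \rho_k^{2+1/q}=R_k^{2+d/q}=\ell_k .
\]
Fix $k_0$ so large that $\sum_{k\ge k_0}a_k<1/32$, and that $\ell_k\le a_k^2/4$ and $\rho_k,R_k<1/64$ for $k\ge k_0$. Only indices $k\ge k_0$ are used. Choose pairwise disjoint open intervals $I_k\subset(\frac14,\frac14+\frac1{32})$ of length $a_k$. For an interval $I$ and $\rho>0$, let $Z(I,\rho)$ be the set of midpoints of $\lfloor|I|/(2\rho)\rfloor$ disjoint open subintervals of $I$ of length $2\rho$. Put
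\[
Z_k:=Z(I_k,\ell_k),\qquad Z_k':=Z\big(I_k+\tfrac14,\sqrt{\delta_k}\big),
\]
so that $\#Z_k\ge a_k/(4\ell_k)$ and $\#Z_k'\ge1/(4\sqrt{\ell_k})$.

On the torus, $|x_1|$ denotes the distance from $x_1$ to $0$ in $\R/\Z$. For $j=1,\dots,4$ let
\[
\Sigma_j:=\big\{x\in\T^d:\ \big||x_1|-\tfrac14\big|\le\tfrac j{32}\big\}.
\]
This set consists of two slabs $\Sigma_j^\pm$, centred at $x_1=\pm\frac14$. Fix three smooth functions as follows.
\begin{itemize}
\item $\zeta:\R\to[0,1]$ is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$.
\item $\omega:\T^d\to[0,1]$ equals $1$ on $\Sigma_3^+$ and vanishes outside $\Sigma_4^+$.
\item $\hat g:\T^d\to[0,\infty)$ is an even function of $x_1$ alone. It vanishes on $\Sigma_1$, is at least $1$ outside $\Sigma_2$, and satisfies
\[
\hat g=1\ \text{ if }|x_1-\tfrac12|\le\tfrac18,\qquad \hat g=1+(512x_1^2-1)^2\ \text{ if }|x_1|\le\tfrac18 .
\]
\end{itemize}
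So $\hat g$ has two wells, separated by a flat barrier and by a barrier that will generate a shock. We add small teeth on the floors of the wells:
\[
g(x):=\hat g(x)+\sum_k\sum_{z\in Z_k}\ell_k^2\,\zeta\Big(\frac{|x_1|-z}{\ell_k}\Big).
\]
The slabs $\{||x_1|-z|<\ell_k/2\}$, $z\in Z_k$, are called the \emph{tops} of the teeth. Next, define the nonnegative functions
\begin{align*}
\phi_k(x)&:=\sum_{z\in Z_k}\ell_k^2\,\zeta\Big(\frac{2(|x_1|-z)}{\ell_k}\Big),&
\psi_k^1(x)&:=a_k^2\rho_k^2\,\zeta\Big(\frac{x_1-1/32}{\rho_k}\Big),\\
\psi_k^2(x)&:=a_k^2R_k^2\,\zeta\Big(\frac{\dist(x,\bar x)}{R_k}\Big),&
\psi_k^3(x)&:=\sum_{z\in Z_k'}\delta_k\,\zeta\Big(\frac{x_1-z}{\sqrt{\delta_k}}\Big),
\end{align*}
extended periodically, where $\bar x:=(\frac12-\frac1{64},0,\dots,0)$. Set
\[
\Phi_k:=\phi_k+\delta_k\omega+\psi_k^1+\psi_k^2+\psi_k^3 .
\]
The function $\phi_k$ is supported in the tops and will detect the noise. The other four terms will produce the errors. Note that the $\psi_k^i$ vanish on $\Sigma_4$.

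The teeth have disjoint supports and uniformly bounded $C^2$ norms, so $g\in W^{2,\infty}$. Let $u(t):=S_{1-t}g$, let $m(t)$ be the image of $m_0$ under the optimal flow of $(0,g)$, and put $\bar m:=m(1)$. With $\chi(s):=\min\{1,\max\{s,0\}\}$, the coupling is
\begin{equation}\label{G}
G[\mu]:=g+\sum_k\lambda_k(\mu)\Phi_k,\qquad \lambda_k(\mu):=\chi\Big(\frac{\langle\Phi_k,\mu-\bar m\rangle}{\sigma_k}\Big).
\end{equation}

\begin{lem}\label{admissible}
The data \eqref{model}, \eqref{G} satisfy \eqref{H}, \eqref{F} and \eqref{Mq}, and $(u,m)$ is the solution of the first-order system. The measure $\bar m$ is supported in $\Sigma_2$, gives mass $\frac12$ to each of $\Sigma_2^\pm$, and gives no mass to the tops.
\end{lem}

\begin{proof}
The functions $\phi_k$ have disjoint supports and bounded $C^2$ norms, and so do the $\psi_k^3$. The other terms of $\Phi_k$ have $C^2$ norm at most $Ca_k^2$. Hence the range of $G$ is bounded in $W^{2,\infty}$. Since $\sum_k\|\Phi_k\|_\infty<\infty$, the map $G$ is continuous.

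The choice of the scales gives $\|\Phi_k\|_q\le C\delta_k$. Given $\mu$ and $\nu$, put $e_k:=\lambda_k(\mu)-\lambda_k(\nu)$. As $\chi$ is nondecreasing and $1$-Lipschitz, $e_k\langle\Phi_k,\mu-\nu\rangle\ge\sigma_ke_k^2$. By the Cauchy--Schwarz inequality,
\[
\|G[\mu]-G[\nu]\|_q^2\le C\sum_k\frac{\delta_k^2}{\sigma_k}\,\sum_k\sigma_ke_k^2\le C\Big(\sum_ka_k^2\Big)\langle G[\mu]-G[\nu],\mu-\nu\rangle .
\]
This is \eqref{Mq}. Since $G[\bar m]=g$, the pair $(u,m)$ solves the first-order system.

Let $y$ be a minimizer for $S_1g(x)$. The function $g$ vanishes on $\{x_1=-\frac14\}$, so $g(y)\le S_1g(x)\le\frac18$ and $y\in\Sigma_2$. The two slabs have equal mass because $g$ is even in $x_1$. Suppose that $y$ lies in a top of generation $k$. Then $Dg(y)=0$, so $x=y$ and $S_1g(x)=\ell_k^2$. But $g$ has a zero within distance $\ell_k$ of $x$, so $S_1g(x)\le\ell_k^2/2$, a contradiction.
\end{proof}

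\subsection{The viscous equilibrium}
Let $(u_\e,m_\e)$ solve \eqref{mfg} with these data. Its terminal cost is
\[
g_\e=g+\sum_j\lambda_j^\e\Phi_j\ge g\ge0,\qquad \lambda_j^\e:=\lambda_j(m_\e(1))\in[0,1].
\]
Put $E_{\tau,x}(y):=g_\e(y)+|x-y|^2/(2\tau)$. The Hopf--Cole transform gives
\begin{align}
u_\e(1-\tau,x)&=-2\e\log\Big((4\pi\e\tau)^{-d/2}\int_{\R^d}e^{-E_{\tau,x}(y)/(2\e)}\de y\Big),\label{HC1}\\
m_\e(1)&=e^{-g_\e/(2\e)}\;e^{\e\Delta}\big(e^{u_\e(0)/(2\e)}\big).\label{HC2}
\end{align}
Let $P_x$ be the probability measure on $\R^d$ with density proportional to $e^{-E_{1,x}/(2\e)}$. Then \eqref{HC2} says that $\langle\varphi,m_\e(1)\rangle=\int_{\T^d}\langle\varphi,P_x\rangle\de x$ for periodic $\varphi$. We use the following form of Laplace's method.

\begin{lem}\label{laplace}
Let $\e\le\frac12$ and $\tau\in[2^{-11},1]$. Then $\|u_\e(1-\tau)-S_\tau g_\e\|_\infty\le C\e|\log\e|$. Moreover, if $\eta\in[0,1]$ and $E_{1,x}\ge S_1g_\e(x)+\eta$ on a Borel set $A$, then $P_x(A)\le C\e^{-d}e^{-\eta/(2\e)}$.
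\end{lem}

\begin{proof}
Let $E:=E_{\tau,x}-S_\tau g_\e(x)\ge0$. The costs $g_\e$ are bounded in $W^{1,\infty}$. So $E\le C\e$ on a ball of radius $\e$ around a minimizer, and $\int e^{-E/(2\e)}\ge c\e^d$. If $E\ge\eta$ on $A$, then
\[
\int_Ae^{-(E-\eta)/(2\e)}\de y\le\int_{\R^d}e^{1-E}\de y\le C .
\]
These two bounds give the estimate for $P_x(A)$. With $A=\R^d$, $\eta=0$ and \eqref{HC1}, they also give the first assertion.
\end{proof}

The next lemma shows that the noise switches on the $k$-th term of the coupling completely. We shall need no information on the other coefficients, apart from $0\le\lambda_j^\e\le1$.

\begin{lem}\label{saturation}
If $k$ is large and $\ell_k^2\le\e\le4\ell_k^2$, then $\lambda_k^\e=1$.
\end{lem}

\begin{proof}
Since $g_\e\ge0$, we have $u_\e\ge0$, and \eqref{HC2} gives $m_\e(1)\ge e^{-g_\e/(2\e)}$. On the tops of generation $k$ contained in $\Sigma_1^-$ we have $g_\e\le2\ell_k^2\le2\e$, hence $m_\e(1)\ge e^{-1}$. Therefore
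\[
\langle\phi_k,m_\e(1)\rangle\ge e^{-1}\ell_k^2\cdot\frac{\ell_k}2\cdot\#Z_k\ge c\,a_k\ell_k^2 .
\]
By Lemma \ref{admissible}, $\phi_k$ and the nonnegative functions $\psi_k^i$ have zero integral against $\bar m$. By Proposition \ref{density}, $|\langle\omega,m_\e(1)-\bar m\rangle|\le C\ell_k$. Hence
\[
\langle\Phi_k,m_\e(1)-\bar m\rangle\ge c\,a_k\ell_k^2-C\delta_k\ell_k=(c\,a_k-Ca_k^2)\ell_k^2 .
\]
Since $a_k\to0$, this exceeds $\sigma_k=a_k^2\ell_k^2$ for large $k$.
\end{proof}

\subsection{Optimality of the exponents}
We come to our main result.

\begin{thm}\label{lower}
Let $d\ge1$, $q\in[1,\infty]$, and let $(a_k)$ be a summable sequence of positive numbers. There is a terminal coupling $G$ such that the game with data \eqref{model} satisfies \eqref{H}, \eqref{F}, \eqref{Mq} and has the following property. Let $t_*:=1-2^{-10}$. For all large $k$ and all $\e\in[4^{-k},4^{1-k}]$,
\begin{align}
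\|u_\e(t_*)-u(t_*)\|_r&\ge c\,a_k^2\,\e^{\alpha(q,r)},&&1\le r\le\infty,\label{low1}\\
\|Du_\e(t_*)-Du(t_*)\|_r&\ge c\,a_k^2\,\e^{\beta(q,r)},&&1\le r<\infty,\label{low2}\\
\|Du_\e-Du\|_{L^1(Q_T)}&\ge c\,a_k^2\,\e^{1/4},\label{low3}\\
W_r(m_\e(1),m(1))&\ge c\,a_k^2\,\e^{\frac1{2r}},&&1\le r<\infty,\label{low4}
\end{align}
where $c>0$ is independent of $k$ and $\e$.
\end{thm}

\begin{rem}\label{modulus}
With $a_k=k^{-2}$, the bounds of Proposition \ref{density} and Theorem \ref{upper} are attained for all small $\e$, up to the factor $|\log\e|^{-4}$. For $q=1$ we obtain a game that satisfies the standing assumptions of \cite{CG} and (F2), and for which
\[
\|Du_\e-Du\|_{L^\infty(0,1;L^2)}\ge\frac{c\,\e^{1/6}}{|\log\e|^4},\qquad \|u_\e-u\|_{L^\infty(Q_T)}\ge\frac{c\,\e^{1/(d+2)}}{|\log\e|^4}.
\]
Here we used the continuity in time noted after \eqref{ibp}. The first inequality contradicts \eqref{claim}.

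Next, let $\varpi(\e)>0$ tend to $0$ with $\e$. Choose increasing indices $k_n$ with $\varpi(4^{-k_n})\le n^{-5}$. Set $a_{k_n}=n^{-2}$, and $a_k=k^{-2}$ for the other indices. Then $a_{k_n}^2/\varpi(4^{-k_n})\to\infty$. In the resulting game, each of those upper bounds fails if it is multiplied by $\varpi(\e)$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{lower}]
Replacing $a_k$ by $a_k+k^{-2}$, we may assume $a_k\ge k^{-2}$. We take $G$ as in \eqref{G}. Let $k$ be large and $\ell_k^2\le\e\le4\ell_k^2$. By Lemma \ref{saturation},
\begin{equation}\label{order}
g_\e\ge g+\Phi_k,\qquad\text{and $g_\e=g$ wherever all the $\Phi_j$ vanish.}
\end{equation}
For $\tau\in[2^{-11},2^{-10}]$ put $w_\tau:=S_\tau g_\e-S_\tau g\ge0$, and write $w:=w_{2^{-10}}$. In this range $1/(2\tau)\ge512$, with equality for $\tau=2^{-10}$. Since $\delta_k\ge k^{-4}2^{-k}$, Lemma \ref{laplace} gives
\begin{equation}\label{negligible}
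\|(u_\e-u)(1-\tau)-w_\tau\|_\infty\le C\e|\log\e|=o(\delta_k).
\end{equation}
Note also that $a_k^2\rho_k^2\ge\delta_k$ and $a_k^2R_k^2\ge\delta_k$.

\medskip
\noindent\textit{\underline{Step 1}: Displacement of the shock.}
For $y_1\in[-\frac18,\frac18]$,
\[
g(y)+512y_1^2=\tfrac74+\big(512y_1^2-\tfrac12\big)^2 ,
\]
and the left-hand side is at least $8$ for all other real $y_1$. So $S_{2^{-10}}g(0,x')=\frac74$, with minimizers $(\pm\frac1{32},x')$. All the $\Phi_j$ vanish at $(-\frac1{32},x')$, hence $w(0,x')=0$.

Let $h:=a_k^2\rho_k^2$, $s:=h/128$ and $x=(s,x')$. We claim that $S_{2^{-10}}g_\e(x)\ge\frac74$. A competitor $y$ with $y_1\le0$ costs at least $g(y)+512y_1^2\ge\frac74$. One with $y_1\ge\frac18$ costs at least $512(\frac18-s)^2\ge\frac74$. If $0\le y_1\le\frac18$, then $(512y_1^2-\frac12)^2\ge256(y_1-\frac1{32})^2$ and $1024\,sy_1\le h$. By \eqref{order}, the cost is then at least
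\[
\tfrac74+256\big(y_1-\tfrac1{32}\big)^2+\psi_k^1(y)-h .
\]
If $|y_1-\frac1{32}|\le\rho_k/2$, then $\psi^1_k(y)=h$. Otherwise the quadratic term exceeds $h$. This proves the claim.

On the other hand, the competitor $(\frac1{32},x')$ gives $S_{2^{-10}}g(x)\le\frac74-32s+512s^2$. Thus $w(s,x')\ge16s$. By \eqref{negligible},
\[
\int_0^s\partial_1(u_\e-u)(t_*,x_1,x')\de x_1\ge s\qquad\text{for every }x' .
\]
Jensen's inequality gives $\|\partial_1(u_\e-u)(t_*)\|_r^r\ge s$. Since $\rho_k^2=\ell_k^{r_q/2}$ and $a_k\le1$, we conclude that
\[
\|Du_\e(t_*)-Du(t_*)\|_r\ge c\,a_k^2\,\e^{\frac{r_q}{4r}} .
\]
This is \eqref{low2} for $r\ge r_q$.

\medskip
\noindent\textit{\underline{Step 2}: Oscillations on the flat barrier.}
Let $|x_1-\frac12|\le\frac1{32}$ and $\tau\in[2^{-11},2^{-10}]$. A competitor with $|x-y|\ge\frac3{32}$ costs more than $2$, and $g(y)=1$ for all other competitors. Hence $S_\tau g(x)=1$. Moreover, for $\eta\in(0,1]$,
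\begin{equation}\label{flat}
\Phi_k\ge\eta\ \text{ on }B(x,\sqrt\eta/4)\quad\Longrightarrow\quad w_\tau(x)\ge\eta ,
\end{equation}
because leaving this ball costs at least $32\eta$.

Let $z\in Z_k'$. By \eqref{flat} and the definition of $\psi_k^3$, we have $w_\tau(z,x')\ge\delta_k$. At $(z+\sqrt{\delta_k},x')$ all the $\Phi_j$ vanish, so $g_\e=1$ and $w_\tau=0$ there. The intervals $(z,z+\sqrt{\delta_k})$ are disjoint, and \eqref{negligible} gives
\[
\|\partial_1(u_\e-u)(1-\tau)\|_1\ge\frac{\delta_k}2\,\#Z_k'\ge c\,a_k^2\,\e^{1/4}.
\]
Taking $\tau=2^{-10}$ proves \eqref{low2} for $r\le r_q$. Integrating in $\tau$ proves \eqref{low3}.

\medskip
\noindent\textit{\underline{Step 3}: Proof of \eqref{low1}.}
By \eqref{flat} and the definition of $\psi_k^2$, we have $w\ge a_k^2R_k^2$ on $B(\bar x,R_k/4)$. With \eqref{negligible}, this gives
\[
\|u_\e(t_*)-u(t_*)\|_r\ge c\,a_k^2R_k^{2+d/r},
\]
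which is \eqref{low1} for $r\ge q$.

Now let $x\in\Sigma_1^+$, and let $y$ be a minimizer for $S_{2^{-10}}g_\e(x)$. Then $512|x-y|^2\le g_\e(x)\le1$, so $y\in\Sigma_3^+$. There $g_\e\ge g+\delta_k$, hence $w(x)\ge\delta_k$. By \eqref{negligible}, $\|u_\e(t_*)-u(t_*)\|_1\ge c\,\delta_k$. This is \eqref{low1} for $r\le q$.

\medskip
\noindent\textit{\underline{Step 4}: Proof of \eqref{low4}.}
Consider the gap
\[
\Omega(x):=\inf_{\omega(y)>0}\Big\{g_\e(y)+\tfrac12\dist(x,y)^2\Big\}-S_1g_\e(x).
\]
We claim that $\Omega(x)\ge\delta_k$ when $x_1\in[-\frac12,0]$. Let $\omega(y)>0$. If $y\notin\Sigma_3^+$, then $g_\e(y)\ge1$, whereas $S_1g_\e\le\frac18$ because $g_\e$ vanishes on $\{x_1=-\frac14\}$. If $y\in\Sigma_3^+$, let $y^*:=(-y_1,y')$. Then $\dist(x,y^*)\le\dist(x,y)$. Also $g_\e(y)\ge g_\e(y^*)+\delta_k$, because $g$ and the $\phi_j$ are even in $x_1$, the $\psi_j^i$ vanish on $\Sigma_4$, and $\lambda_k^\e=1$. The claim follows in both cases.

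Each of the two terms of $\Omega$ is $\frac12$-Lipschitz in $x_1$. Hence $\Omega\ge\delta_k/2$ on a slab of measure $\frac12+\delta_k$. For $x$ in this slab, Lemma \ref{laplace} gives $\langle\omega,P_x\rangle\le C\e^{-d}e^{-\delta_k/(4\e)}=o(\delta_k)$. Therefore
\[
\langle\omega,m_\e(1)\rangle\le\tfrac12-\tfrac12\delta_k,\qquad\text{while}\qquad\langle\omega,\bar m\rangle=\tfrac12 .
\]
If $y\in\Sigma_2$, then $\omega$ is constant on $B(y,\frac1{32})$, so $|\omega(x)-\omega(y)|\le(32\,\dist(x,y))^r$ for every $x$. We integrate this against an optimal plan between $m_\e(1)$ and $\bar m$, recalling that $\bar m$ is supported in $\Sigma_2$. The result is $\delta_k/2\le32^rW_r^r(m_\e(1),\bar m)$, which implies \eqref{low4}.
\end{proof}

\begin{rem}
The exponent $r_q$ in Theorem \ref{interpolation} cannot be increased. Apply the computation of Step 1 to $g^0=\hat g$ and $g^1=\hat g+\rho^2\zeta((x_1-\frac1{32})/\rho)$. It gives $\|Dw\|_r^2\ge c\rho^{4/r}$, while $\|g^1-g^0\|_q\le C\rho^{2+1/q}$. Letting $\rho\to0$ forces $r\le r_q$.

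The exponent in the bound $\mathcal M_\e\le C\e$ of \cite[Theorem 4.2]{CG} is optimal as well. In our example, Lemma \ref{saturation} and the proof of Lemma \ref{admissible} give $\mathcal M_\e\ge\sigma_k\ge a_k^2\e/4$.
\end{rem}

\begin{rem}\label{smoothcase}
Assume \eqref{H}, \eqref{F}, monotonicity and \eqref{C11}. Then the optimal exponent for $W_2$ is $1/2$. Indeed, $b:=-D_pH(x,Du)$ is Lipschitz in $x$, and $\iint_{Q_T}|b_\e-b|^2m_\e\le C\e$ by \cite[Theorem 4.2]{CG}. Start the diffusion with drift $b_\e$ and the flow of $b$ from the same random point with law $m_0$. Gronwall's lemma gives
\[
W_2^2(m_\e(t),m(t))\le C\Big(\e+\iint_{Q_T}|b_\e-b|^2m_\e\de x\de t\Big)\le C\e .
\]
For the lower bound, take $T=1$, $H=|p|^2/2$, $F=G=0$, and let $m_0$ be the normalized indicator function of the complement of the tops. Then $u_\e=0$, $m(1)=m_0$ and $m_\e(1)=e^{\e\Delta}m_0$. If $\ell_k^2\le\e\le4\ell_k^2$, then $m_\e(1)\ge c$ on the slabs $\{|x_1-z|\le\ell_k/4\}$, $z\in Z_k$. These slabs have total measure at least $a_k/8$, and their distance from the support of $m_0$ is at least $\ell_k/4$. Hence $W_2^2(m_\e(1),m(1))\ge c\,a_k\e$.
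\end{rem}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{BDR} S. Bianchini, C. De Lellis, R. Robyr, \emph{SBV regularity for Hamilton--Jacobi equations in $\R^n$}, Arch. Ration. Mech. Anal. 200 (2011); arXiv:1002.4087.

\bibitem{BJM} F. Bouchut, F. James, S. Mancini, \emph{Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 4 (2005).

\bibitem{CS} P. Cannarsa, C. Sinestrari, \emph{Semiconcave functions, Hamilton--Jacobi equations, and optimal control}, Birkh\"auser, 2004.

\bibitem{CP} P. Cardaliaguet, A. Porretta, \emph{An introduction to mean field game theory}, in: Mean Field Games (Cetraro, 2019), Lecture Notes in Math. 2281, Springer, 2020, 1--158.

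\bibitem{CD} L.-P. Chaintron, S. Daudin, \emph{Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton--Jacobi equations}, arXiv:2506.13255.

\bibitem{CG} G. Ciampa, A. Goffi, \emph{On the rate of the vanishing viscosity approximation for Mean Field Games with nonlocal coupling}, arXiv:2607.07526.

\bibitem{CirantGoffi} M. Cirant, A. Goffi, \emph{Convergence rates for the vanishing viscosity approximation of Hamilton--Jacobi equations: the convex case}, preprint, 2025.

\bibitem{CL} M. G. Crandall, P.-L. Lions, \emph{Two approximations of solutions of Hamilton--Jacobi equations}, Math. Comp. 43 (1984).

\bibitem{DM} A. Delalande, Q. M\'erigot, \emph{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J. 172 (2023).

\bibitem{Evans} L. C. Evans, \emph{Adjoint and compensated compactness methods for Hamilton--Jacobi PDE}, Arch. Ration. Mech. Anal. 197 (2010).

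\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).

\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

\bibitem{LT} C.-T. Lin, E. Tadmor, \emph{$L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions}, Numer. Math. 87 (2001).

\bibitem{LS} P.-L. Lions, B. Seeger, \emph{Transport equations and flows with one-sided Lipschitz velocity fields}, arXiv:2306.13288.

\bibitem{TZ} W. Tang, Y. P. Zhang, \emph{The convergence rate of vanishing viscosity approximations for mean field games}, arXiv:2303.14560.

\bibitem{YDT} W. Yu, Q. Du, W. Tang, \emph{Beyond separability: convergence rate of vanishing viscosity approximations to mean field games via FBSDE stability}, arXiv:2505.18529.

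\end{thebibliography}

\end{document}
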